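# Which way does distribution shift miscalibrate a graph neural network?

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) calibrated on one graph is generally miscalibrated on another. Bahi (2026) describes the effect by a calibration slope κ, computed for one layer and two classes by treating the logit as Gaussian. We determine the slope on the contextual stochastic block model without that approximation, for any number of classes and any number of mean-aggregation layers.

The Gaussian formula is not the large-degree limit, and it can predict the wrong direction of miscalibration. The true slope comes from a Chernoff tilt of the neighbourhood. From two layers on, it decreases with homophily, so a loss of homophily makes the model under-confident. We also obtain the optimal temperature, the asymptotics of the log-loss and the calibration error, and a sharp threshold beyond which a global temperature is inferior to a degree-dependent one. For one layer and two classes, we give the calibration curve at every finite degree with an explicit error bound. Finally, the slope can be estimated from the unlabeled target graph at rate $N^{-1/2}$.

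## 1. Introduction

A node classifier is calibrated if the predictions it makes with a given confidence are correct at that rate. The usual way to achieve this is to fit a temperature on labeled validation nodes [1]. When the graph changes after deployment, that temperature goes out of date, and it is useful to know in advance how it should move.

Bahi [2, Theorem 1] answers this question for one layer of mean aggregation on a binary contextual stochastic block model (CSBM). Write $\sigma$ for the logistic function. If the logit is Gaussian given the class, then a prediction with confidence $\sigma(t)$ is correct with probability $\sigma(\kappa t)$. For source and target homophilies $h_s,h_t$ and signal-to-noise ratio $\rho$, the slope is

$$
\kappa_G=\frac{u_G(h_t)}{u_G(h_s)},\qquad u_G(h)=\frac{(2h-1)\rho}{1+4h(1-h)\rho}. \tag{1}
$$

The Gaussian hypothesis is supported there by the central limit theorem, with the degree $d$ growing and $h,\rho$ fixed.

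In that regime, however, the decision boundary lies of order $\sqrt d$ standard deviations from the mean logit. The central limit theorem says nothing about likelihood ratios so far into the tail. Nodes near the boundary have unusual neighbours and unusually low degree, and both effects change the slope. This paper analyses those nodes directly.

**Contributions.**

**(C1) The calibration slope for $K$ classes and $L$ layers** (Theorem 1). We find the limiting calibration curve, the optimal temperature, and the size of the negative log-likelihood (NLL) and expected calibration error (ECE).

**(C2) Two structural consequences.** At large degree, the effect of homophily shift for $L\ge2$ is opposite to that predicted by (1) (Corollary 1). A global temperature is not optimal even under homogeneous shift, and its NLL can be worse by an arbitrarily large factor (Corollary 2).

**(C3) Results at non-vanishing error.** Theorem 2 is a non-asymptotic replacement for the theorem of [2], valid at every degree and graph size. Proposition 1 treats weak homophily, where a Gaussian limit is valid, for all $K$ and $L$.

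**(C4) Label-free recalibration with a guarantee** (Proposition 2).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 gives the estimator, and Section 6 evaluates the formulas. Sections 7 and 8 discuss limitations and conclude. All proofs are in Appendix A.

## 2. Related work

### 2.1 Calibration of GNNs

CaGCN [3], GATS [4] and ISTS [5] learn node-wise temperatures from labeled data. The two closest theoretical works are [2] and [6].

Bahi [2] introduced the calibration slope and the rule $T^\star=1/\kappa$, and we adopt both. For $K>2$, that paper computes the mean of the aggregated features but not the slope.

Tae, Hwang and Lee [6] derive a $K$-class softmax posterior for one layer. They condition on the oracle local homophily and fix the degree and neighbour composition at their population values. This removes the fluctuations that determine our slope. They also show that a temperature informed by local homophily can outperform one based on logits alone.

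### 2.2 Learning on the CSBM

The CSBM was introduced in [7]. Linear graph convolutions on it have been studied by replica methods [8], and through moment bounds and central limit theorems [9]. Optimal message passing and the value of depth are studied on its tree limit in [10, 11]. These works concern classification error and embeddings. Our subject is the calibration of a frozen model under shift.

### 2.3 Large deviations

Our method combines exponential tilting with a local limit theorem, following Bahadur and Rao [12]. The error exponent for $L\ge2$ is the Chernoff–Hellinger exponent from community detection [13]. The ratio $\pi$ between optimal log-loss and error probability is known for Gaussian channels at high signal-to-noise ratio [14]. We also use the Kesten–Stigum martingale decomposition on trees, and a cavity calculation of the kind standard for Curie–Weiss models.

### 2.4 Summary and positioning

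| | Classes | Layers | Neighbour labels | Degree | Finite-degree bound on the curve |
|---|---|---|---|---|---|
| Slope in [2] | 2 | 1 | Gaussian surrogate | fixed | no |
| Posterior in [6] | any | 1 | fixed composition | fixed | fluctuations excluded |
| This paper | any | any | exact law | random | for $K=2$, $L=1$ |

## 3. Problem setup

### 3.1 Problem statement

A model is calibrated on a source graph and then frozen. The target graph has the same class means, but its homophily, feature noise and mean degree may differ. We want the calibration curve on the target and the temperature that corrects it.

### 3.2 Contextual stochastic block model

The $N$ nodes have independent uniform labels $y_i\in\{1,\dots,K\}$. Fix a homophily $h\in(1/K,1)$ and put

$$
\bar h=\frac{1-h}{K-1},\qquad \lambda=h-\bar h,\qquad \beta=\frac12\log\frac h{\bar h}.
$$

Given the labels, edges are independent. They have probability $Kdh/(N-1)$ within a class and $Kd\bar h/(N-1)$ between classes, so the mean degree is $d$.

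The features are $x_i=\mu_{y_i}+\mathcal N(0,\sigma_x^2I)$ with independent noise. The means $\mu_c$ form a centred regular simplex of radius $r$. Put $\rho=r^2/\sigma_x^2$ and $\nu=2(K-1)/(K\rho)$.

### 3.3 Linear GNN and calibration

As in [2], the head projects onto the class means: $X_{i,c}=\frac{K-1}{Kr^2}\langle\mu_c,x_i\rangle$. With $\Pi=I-\frac1K\mathbf 1\mathbf 1^\top$, this gives

$$
X_i=\Pi e_{y_i}+\mathcal N\big(0,\tfrac\nu2\Pi\big).
$$

Let $D_i$ be the degree of $i$, and let $P$ be the operator that averages over neighbours (zero at isolated nodes). The $L$-layer logits at scale $a>0$ are

$$
\delta_i=a\,(P^LX)_i .
$$

The case $K=2$, $L=1$ is the model of [2, Theorem 1].

The confidence is the largest entry of $\operatorname{softmax}(\delta_i)$, and we write it as $\sigma(\Lambda)$. The misclassification probability is $\mathrm{err}$. For a fixed finite partition of $[0,1]$ into intervals $B$,

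$$
\mathrm{ECE}=\sum_B\Big|\mathbb E\big[\mathbf 1_{\rm correct}-\mathrm{conf};\ \mathrm{conf}\in B\big]\Big|.
$$

The optimal temperature $T^\star$ minimizes the population NLL of $\delta/T$.

Theorem 2 and Proposition 2 concern finite graphs. The other results concern the sparse limit, in which $N\to\infty$ at fixed $d$ before any limit in $d$ is taken (Appendix A.1).

## 4. Theoretical analysis

### 4.1 The aggregated margin near the decision boundary

Define

$$
M(\theta)=e^{\nu_L\theta^2/2}\big(he^{-\theta}+\bar he^{\theta}+(K-2)\bar h\big),\qquad \nu_1=\nu,\quad \nu_L=0\ \ (L\ge2).
$$

This function is strictly convex, with $M(0)=1$ and $M'(0)=-\lambda$. Let $u>0$ be its minimizer and let $M=M(u)\in(0,1)$. For $L\ge2$ these are explicit:

$$
u=\beta,\qquad M=1-\big(\sqrt h-\sqrt{\bar h}\big)^2 .
$$

The constant that governs calibration is

$$
\boxed{\,s_L(h,\rho)=\frac{2uM}{\lambda^{L-1}}\,}. \tag{2}
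$$

For $L\ge2$ there is also a periodic correction, because neighbour counts are integers. Put $V=2\sqrt{h\bar h}\,(h+\bar h-\lambda^2)+2(K-2)\bar h^2$ and

$$
(m,\tau^2)=\begin{cases}\big(M/\lambda,\ (V+\nu M+\nu M^2)/\lambda^2\big),&L=2,\\[2pt] \big(0,\ V/\lambda^2\big),&L\ge3.\end{cases}
$$

With $\varphi_\tau$ the $\mathcal N(0,\tau^2)$ density, set

$$
\vartheta(z)=\sum_{n\in\mathbb Z}\varphi_\tau(z-n-m+\beta\tau^2),\qquad \varepsilon=\log\frac{\max\vartheta}{\min\vartheta}.
$$

For $L=1$, set $\vartheta\equiv1$ and $\varepsilon=0$.

The correction is small except at very high homophily. Poisson summation gives $|\vartheta-1|\le2\sum_{k\ge1}e^{-2\pi^2k^2\tau^2}$. For $K=2$ and $L\ge2$ we have $\tau^2\ge M^3/\lambda^2$. Hence $\varepsilon<10^{-11}$ when $h\le0.8$, and $\varepsilon<0.006$ when $h\le0.9$.

**Lemma 1 (Margin law).** *Fix $K,L,h,\rho$, and let $d\to\infty$ with $ds_L/a\to\kappa\in(0,\infty)$. Then*

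$$
\mathrm{err}\sim C\,d^{-1/2}e^{-d(1-M)}
$$

*for a constant $C>0$. The margin $W=\delta_y-\max_{c\ne y}\delta_c$ satisfies $\Pr(W\in I)/\mathrm{err}\to\Theta_\kappa(I)$ for every bounded interval $I$, where*

$$
\Theta_\kappa(dw)\propto e^{\kappa w/2}\,\vartheta\Big(\frac{\kappa w}{2u}\Big)\,dw,\qquad \Theta_\kappa\big((-\infty,0]\big)=1 .
$$

### 4.2 The calibration slope

One more constant records when correctly classified nodes far from the boundary start to dominate the loss:

$$
\psi(g)=\min_{\theta\ge0}M(\theta)e^{\theta g},\qquad \alpha_c=\sup_{g>0}\frac{\psi(g)-M}{g},\qquad \kappa_c=\frac{2uM}{\alpha_c}.
$$

**Theorem 1 (Calibration slope).** *Fix $K\ge2$, $L\ge1$, $h\in(1/K,1)$ and $\rho>0$. Let $d\to\infty$ with $ds_L/a\to\kappa\in(0,\infty)$.*

*(i) Calibration curve. For every $t>0$,*

$$
\lim_{\eta\downarrow0}\lim_{d\to\infty}\Pr\big(\mathrm{correct}\mid|\Lambda-t|\le\eta\big)=\sigma\big(\kappa t+\omega(t)\big),
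$$

*where $\omega(t)=\log\vartheta(\kappa t/2u)-\log\vartheta(-\kappa t/2u)$, so that $|\omega|\le\varepsilon$.*

*(ii) Size of the miscalibration. If $\kappa<\kappa_c$, the following limits exist and satisfy*

$$
e^{-\varepsilon}\frac{\pi}{\sin(\pi\kappa/2)}\le\lim\frac{\mathrm{NLL}}{\mathrm{err}}\le e^{\varepsilon}\frac{\pi}{\sin(\pi\kappa/2)},
$$

$$
\Big|\lim\frac{\mathrm{ECE}}{\mathrm{err}}-|\Gamma(\kappa)-1|\Big|\le\frac{(e^\varepsilon-1)\pi}{\sin(\pi\kappa/2)},\qquad \Gamma(\kappa)=\kappa\int_0^\infty\frac{\cosh(\kappa t/2)}{1+e^t}\,dt .
$$

*If $\kappa>\kappa_c$, both ratios grow exponentially in $d$.*

*(iii) Optimal temperature. There is a constant $\kappa^\circ=\kappa^\circ(K,L,h,\rho)$ with $|\kappa^\circ-1|\le\varepsilon/2$ such that*

$$
T^\star\to\frac{\kappa^\star}{\kappa},\qquad \kappa^\star=\min(\kappa^\circ,\kappa_c).
$$

*(iv) The threshold satisfies*

$$
\frac{2M\log(1/M)}{1-M}\le\kappa_c\le\min\Big(2,\frac{2uM\lambda}{1-M}\Big).
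$$

*In particular, $\kappa_c>1$ when $M\ge2/7$. This holds for every $\rho$ and $L$ if $h\le5/7$, or if $K=2$ and $h\le0.979$.*

**Remark (Reading the theorem).** Each factor in (2) has a meaning. Near the boundary, one unit of summed neighbour evidence is worth $2u$ in log-odds. Nodes there have degree about $dM$, and mean aggregation divides by that degree. Each further layer multiplies the logit by $\lambda$. For one layer $\varepsilon=0$, so the limits in (i)–(iii) are exactly the stated expressions, and $T^\star\to1/\kappa$ if and only if $\kappa_c\ge1$.

**Corollary 1 (Direction of miscalibration).** *Give the model slope one on the source, $a=d_s\,s_L(h_s,\rho_s)$, and let the degrees grow with $d_t/d_s$ fixed. The slope on the target is*

$$
\kappa=\frac{d_t}{d_s}\cdot\frac{s_L(h_t,\rho_t)}{s_L(h_s,\rho_s)}. \tag{3}
$$

*If $a$ instead minimizes the source NLL, (3) is multiplied by the source value of $\kappa^\star$. For $L\ge2$ and every $K$,*

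$$
s_L=\frac1{\lambda^{L-2}}\Big(\frac{2\beta}{\sinh\beta}+(K-2)\frac{2\beta}{e^{2\beta}-1}\Big), \tag{4}
$$

*which does not depend on $\rho$ and is strictly decreasing in $h$.*

At equal degrees and $L\ge2$, a drop in homophily therefore gives $\kappa>1$. The model is then under-confident at every level $t>\varepsilon/(\kappa-1)$. Formula (1) predicts over-confidence for the same shift.

**Corollary 2 (Global versus per-node temperature).** *Let $L=1$.*

*(a) The NLL-optimal scale $a_k^\star$ for nodes of degree $k$ satisfies $a_k^\star/k\to2u$. Consequently, at every mean degree $d$, each global temperature is strictly improved by a degree-dependent one.*

*(b) As $d\to\infty$, the per-node scale $a_i=2uD_i$ gives $\mathrm{NLL}/\mathrm{err}\to\pi$ and $\mathrm{ECE}/\mathrm{err}\to0$. The best global temperature gives*

$$
\frac{\mathrm{NLL}}{\mathrm{err}}\to\frac{\pi}{\sin\big(\frac\pi2\min(1,\kappa_c)\big)},
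$$

*and this limit is unbounded over $(h,\rho)$.*

Corollary 1 of [2] states that a global temperature is optimal when all nodes share one slope. On the CSBM that premise fails even under homogeneous shift, because degrees are random. Part (b) says that the resulting loss is asymptotically negligible exactly when $\kappa_c\ge1$.

### 4.3 Extensions

For $K=2$ and $L=1$ no limit is needed. Let $H:\mathbb R\to(-1,1)$ be the inverse of $x\mapsto\operatorname{artanh}x+\rho x$. The equation $M'(u)=0$ becomes

$$
u=\rho\tanh(\beta-u), \tag{5}
$$

that is, $u=\rho H(\beta)$. Put $\Phi(g)=\int_{\beta-\rho g}^{\beta+\rho g}H(b)\,db$.

**Theorem 2 (Every finite degree).** *Let $K=2$ and $L=1$. For all $N$, all $1\le k<N$ and all $a,t>0$, writing $g=t/a$,*

$$
\big|\operatorname{logit}\Pr(\mathrm{correct}\mid\Lambda=t,\ D_i=k)-k\Phi(g)\big|\le\frac{2\rho}{1+\rho}\min(\beta,\rho g),
$$

*and $|\Phi(g)-2ug|\le\rho^2g^3/10$.*

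**Remark (Relation to the Gaussian formula).** Among nodes of a common large degree, the slope under shift is therefore $u(h_t)/u(h_s)$. The quantity $u_G$ in (1) is the first Newton step from $0$ for equation (5). Since $x-\rho\tanh(\beta-x)$ is increasing and strictly convex on $[0,\beta]$, we always have $u<u_G$. The ratio $u/u_G$ tends to $1$ as $h\downarrow1/2$, which explains why (1) works at modest homophily. As $\rho\to\infty$, however, $u\to\beta$ while $u_G\to\frac12\sinh2\beta$, so the discrepancy is unbounded.

A Gaussian limit does determine calibration when $\lambda$ is of order $d^{-1/2}$. The error then tends to a positive constant. Let $N_{L,l}$ be the number of $\pm1$ paths of length $L$ from $0$ to $l$ that stay nonnegative.

**Proposition 1 (Weak homophily).** *Fix $K,L,\rho$, and let $d\to\infty$ with $\lambda\sqrt d\to\gamma\in(0,\infty)$. Put*

$$
Q_i=\sum_{l=i}^LN_{L,l}\gamma^{l-i},\qquad v=\frac1K\sum_{i=1}^LQ_i^2+\frac\nu2\sum_{l=0}^LN_{L,l}^2 .
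$$

*Suppose $d^{L/2}Q_0/(va)\to\kappa\in(0,\infty)$. Then $(y,\delta)$ converges in law to a pair with $\Pr(y=c\mid\delta)=\operatorname{softmax}(\kappa\delta)_c$, and $T^\star\to1/\kappa$.*

**Remark.** The rational function $Q_0/v$ behaves like $K\gamma^{2-L}$ as $\gamma\to\infty$ when $L\ge2$. This matches (4) as $\lambda\to0$. For $L\ge3$ it is eventually decreasing, so the reversal in Corollary 1 also occurs at constant error. For $L=2$ it is increasing, so there the reversal is a large-deviation effect.

## 5. A source-free, label-free recalibration method

The method of [2] needs an estimate of target accuracy, which that paper identifies as the main obstacle. Within the model, three unlabeled averages suffice instead. With $E$ the target edge set, compute

$$
\hat d=\frac{2|E|}N,\qquad \hat\lambda=\frac{K}{(K-1)|E|}\sum_{ij\in E}\langle X_i,X_j\rangle,\qquad \hat\nu=\frac{2}{(K-1)N}\sum_i\|X_i\|^2-\frac2K .
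$$

Convert $(\hat\lambda,\hat\nu)$ to $(\hat h,\hat\rho)$ and use the scale $\hat a=\hat d\,s_L(\hat h,\hat\rho)$. If the estimates fall outside the parameter range, leave the scale unchanged. The cost is one pass over the nodes and edges.

**Proposition 2 (Label-free slope).** *Fix $K,L,h,\rho$. As $N\to\infty$, uniformly over admissible $d\ge1$, the recalibrated slope satisfies*

$$
ds_L/\hat a=1+O_P(N^{-1/2}).
$$

For comparison, a random validation set of $o(1/\mathrm{err})$ labeled nodes contains no mistake with probability tending to one. Its empirical NLL is then minimized by sending $T\to0$. By Lemma 1, ordinary temperature scaling therefore needs a number of labels exponential in $d$.

## 6. Numerical illustration

The table evaluates the limiting slopes for $K=2$, $\rho=1$, $h_s=0.8$ and $d_t=d_s$. The entries are values of the formulas, not simulations.

| $h_t$ | Gaussian (1) | $L=1$, common degree | $L=1$ | $L=2$ | $L=3$ |
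|---|---|---|---|---|---|
| 0.6 | 0.28 | 0.30 | 0.33 | 1.07 | 3.22 |
| 0.7 | 0.59 | 0.62 | 0.66 | 1.05 | 1.58 |
| 0.9 | 1.61 | 1.53 | 1.37 | 0.89 | 0.67 |

The direction can differ even for one layer. Take $h_s=0.9$, $h_t=0.97$ and $\rho\to\infty$. Then (1) tends to $3.63$, while (3) tends to $0.90$.

The discrepancy is also visible at moderate degree. For $h=0.9$, $\rho=1$ and $k=20$, Theorem 2 places the derivative of the log-odds at $g=0$, divided by $2k$, within $0.025$ of $u\approx0.521$. The Gaussian value is $0.588$.

## 7. Discussion, limitations, and open problems

### 7.1 Scope of the theory

Theorem 1 takes $N\to\infty$ and then $d\to\infty$, and it gives no rate in $d$. The error in that regime is exponentially small, which is why we measure NLL and ECE relative to it. Theorem 2 and Proposition 1 cover the cases with appreciable error. We assume balanced classes and a linear head, and we make no empirical claim about real graphs.

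For $K=2$, the restriction $h>1/2$ loses nothing in the sparse limit. Swapping the two classes at odd distance from the node replaces $h$ by $1-h$ and multiplies its logit by $(-1)^L$.

### 7.2 Open problems

We do not treat symmetric normalization, nonlinear layers, or heterophily with $K>2$. A finite-degree bound for $L\ge2$ would show how large $d$ must be for the reversal to appear.

## 8. Conclusion

At large degree, the calibration of a linear GNN is decided by atypical neighbourhoods near the decision boundary. Their law gives the slope (2) for every number of classes and layers. Unlike the Gaussian slope, it depends on degree shift, and its dependence on homophily changes direction with depth. Within the model it can be estimated without target labels.

## Appendix A. Assumptions and proofs

### A.1 Model and assumptions

We use three standard facts.

**(F1) Local limit** [15]. For fixed $d$ and $N\to\infty$, the labeled depth-$L$ neighbourhood of a node converges in total variation to that of a Galton–Watson tree with $\mathrm{Poisson}(d)$ offspring. Each child takes its parent's label with probability $h$, and each other label with probability $\bar h$.

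**(F2) Local limit theorem** [16]. Consider a sum of $k$ i.i.d. centred variables with finite positive variance and a bounded density. Its density times $\sqrt k$ is uniformly bounded, and converges to a positive constant uniformly on bounded sets. For nondegenerate integer-valued summands, the mass function is $O(k^{-1/2})$ uniformly.

**(F3) Cramér's theorem** [17]. For i.i.d. $Z_j$ with all exponential moments finite,

$$
\frac1k\log\Pr\Big(\sum_{j\le k}Z_j\le kg\Big)\to\log\inf_{\theta\ge0}\mathbb Ee^{\theta(g-Z_1)} .
$$

The logit is $a$ times an average of scores, with weights that depend only on the graph. So every $L^q$ norm of the loss is $O(1+a)$, uniformly in $N$ and $d$. By (F1), err, NLL and ECE converge to their values at the root of the tree. This is the sparse limit of Section 3.3.

**Notation.** Let $o$ be the root, $D$ its degree and $|v|$ the depth of $v$. The *shape* is the tree without labels or features. By symmetry, condition on $y_o=1$. Constants $C$ may depend on the fixed parameters but not on $d$.

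For a competitor $c\ne1$, write

$$
f_v=X_{v,1}-X_{v,c}=\chi_v+\xi_v,\qquad \chi_v=\mathbf 1_{y_v=1}-\mathbf 1_{y_v=c},\qquad \xi_v\sim\mathcal N(0,\nu).
$$

Let $S_c=\sum_{j\sim o}f_j$ if $L=1$, and $S_c=\sum_{j\sim o}\chi_j$ if $L\ge2$. In both cases a summand $Z$ has $\mathbb Ee^{-\theta Z}=M(\theta)$. On $\{D\ge1\}$ define

$$
Y_c=D\lambda^{1-L}(P^Lf)_o,\qquad R_c=Y_c-S_c,\qquad \bar Y_c=\frac{dM}DY_c .
$$

Thus $R_c=0$ when $L=1$. With $\kappa_d=ds_L/a$, the margin against $c$ is

$$
W_c=\delta_1-\delta_c=\frac{2u}{\kappa_d}\bar Y_c. \tag{6}
$$

Let $\mathcal F$ be generated by the shape and the labels of the root's children, together with their scores if $L=1$. Put $\mathcal E_d=d^{-1/2}e^{-d(1-M)}$ and $\ell(w)=\log(1+e^{-w})$.

**The tilt.** Define $d\tilde{\mathbb P}=e^{d(1-M)-uS_2}\,d\mathbb P$. Under $\tilde{\mathbb P}$, the degree $D$ is $\mathrm{Poisson}(dM)$. The summands of $S_2$ are i.i.d., and they are centred because $M'(u)=0$. The shapes of the subtrees, and all conditional laws given $\mathcal F$, are unchanged.

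For $L\ge2$, let $n_c$ be the number of children of $o$ in class $c$. Under $\tilde{\mathbb P}$ these are independent Poisson variables. Their mean is $d\sqrt{h\bar h}$ for $c=1,2$ and $d\bar h$ otherwise.

### A.2 The contribution of deeper layers

**Lemma 2.** *There is an event $\mathcal G\subset\{1\le D\le3d\}$, determined by the shape, with the following properties.*

*(a) $\Pr(\mathcal G^c)\le2e^{-d}$ for large $d$, and $\Pr(\mathcal G\mid D=k)\to1$ uniformly in $1\le k\le3d$.*

*(b) On $\mathcal G$, $\mathbb E[e^{\theta R_c}\mid\mathcal F]\le e^{C(1+\theta^2)}$ for all real $\theta$.*

*(c) Let $L\ge2$ and fix $n\in\mathbb Z$. Under $\tilde{\mathbb P}(\cdot\mid S_2=n)$, the probability of $\mathcal G$ tends to one and $R_2$ converges in law to $\mathcal N(m,\tau^2)$.*

*Proof.* (a) Call a child $j$ of the root *bad* if some vertex $v$ of its subtree with $|v|\le L-1$ has fewer than $d/2$ children. Let $\mathcal G$ be the event that $1\le D\le3d$ and at most eight children are bad.

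Children are bad independently, each with probability at most $Ld^Le^{-d/8}$. Given $D=k\le3d$, nine or more are bad with probability at most $(3Ld^{L+1}e^{-d/8})^9=o(e^{-d})$. Also $\Pr(D=0)=e^{-d}$ and $\Pr(D>3d)\le e^{-(3\log3-2)d}=o(e^{-d})$.

(b) Assume $L\ge2$. We have $D(P^Lf)_o=\sum_{j\sim o}(P^{L-1}f)_j$. This is a sum over walks of length $L-1$ that start at a child of $o$, each weighted by its simple-random-walk probability. Call a walk *descending* if it never steps toward the root. Define:

- $\phi_v$, the total weight of descending walks through $v$;
- $w_v$, the total weight of the other walks that end at $v$;
- $b_j=1-\phi_j$ for each child $j$ of $o$.

These weights depend only on the shape, and $\sum_vw_v=\sum_jb_j$.

For $|v|\ge2$, put $\Delta_v=\chi_v-\lambda\chi_{\mathrm{parent}(v)}$. Given $\mathcal F$, these are bounded martingale differences in breadth-first order. Telescoping along each descending walk gives $\lambda^{L-1}R_c=R'+R''$, where

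$$
R'=\sum_{2\le|v|\le L}\lambda^{L-|v|}\phi_v\Delta_v+\sum_{|v|=L}\phi_v\xi_v,\qquad R''=\sum_vw_vf_v-\lambda^{L-1}\sum_{j\sim o}b_j\chi_j .
$$

If $j$ is not bad, then $b_j\le2L/d$, and $\phi_v\le2/d$ for every $v$ strictly below $j$. In any one subtree, the $\phi_v$ at a given depth sum to at most one. Hence, on $\mathcal G$,

$$
\sum_{|v|\ge2}\phi_v^2\le14L,\qquad \sum_vw_v\le6L+8 .
$$

The Azuma–Hoeffding inequality now bounds the moment generating function of the $\Delta$ terms. The $\xi$ terms form an independent Gaussian of bounded variance. The remaining terms are bounded. This proves (b).

(c) Fourier inversion gives

$$
\tilde{\mathbb P}(S_2=n)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2d\sqrt{h\bar h}\,(1-\cos x)}\cos(nx)\,dx .
$$

Hence, for a constant $C_1>0$ that does not depend on $n$,

$$
\sqrt d\,\tilde{\mathbb P}(S_2=n)\to C_1,\qquad \sup_n\sqrt d\,\tilde{\mathbb P}(S_2=n)\le C. \tag{7}
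$$

For Poisson variables with mean of order $d$, deviations larger than $d^{2/3}$ have superpolynomially small probability. So, with conditional probability tending to one, each $n_c$ is within $d^{2/3}$ of its mean, and each vertex at depth $1,\dots,L-1$ has within $d^{2/3}$ of $d$ children. This event implies $\mathcal G$.

Condition on such counts and such a shape. Then $D/d\to M$, the children's labels are in uniformly random order, and $\phi_v=(1+o(1))d^{1-|v|}$ uniformly.

*The term $R'$.* Depth $l$ contributes variance $O(d^{2-l})$, so only depth two matters. Given $\mathcal F$, the depth-two terms are independent. The variance of $\Delta_v$ is $h+\bar h-\lambda^2$ if its parent is in class 1 or 2, and $2\bar h$ otherwise. By Lindeberg's theorem, $R'$ converges to $\mathcal N(0,\lambda^{2L-4}V)$ if $L\ge3$, and to $\mathcal N(0,V+\nu M)$ if $L=2$.

*The term $R''$.* Write $R''=w_of_o+\sum_j\zeta_j$, where $\zeta_j$ collects the terms in the subtree of $j$.

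The $w$-weight of that subtree is $O(1/d)$. Indeed, walks starting at $j$ contribute at most $b_j$. Walks starting at other children must reach $o$ and later step to $j$, so they contribute at most $(L/D)\sum_{j'}b_{j'}$.

Given $\mathcal F$, the $\zeta_j$ are therefore independent, with variance $O(d^{-2})$ and mean $\gamma_j\chi_j$. Here $\gamma_j=O(1/d)$ depends only on the shape. The random order gives, for $j\ne j'$,

$$
\mathbb E\chi_j\chi_{j'}=\frac{n^2-n_1-n_2}{D(D-1)}=O(1/d).
$$

It follows that $\mathbb E(\sum_j\zeta_j)^2=O(1/d)$.

If $L=2$, then $w_o=\sum_j1/D_j\to M$, and $f_o=1+\xi_o$ is independent of $R'$. If $L\ge3$, a walk ending at $o$ takes at least two upward steps, so $w_o=O(1/d)$. Dividing by $\lambda^{L-1}$ proves (c). ∎

### A.3 Tail bounds

**Lemma 3.** *Fix $0<\kappa'<\kappa_c$ and $g_0>0$. Then*

$$
\Pr(\mathcal G,\,Y_2\le z\mid D=k)\le Ck^{-1/2}M^ke^{uz}\qquad(k\ge1,\ z\in\mathbb R), \tag{8}
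$$

$$
\Pr(\mathcal G,\,\bar Y_2\le-z)\le C\mathcal E_d\,e^{-(1-e^{-u})z}\qquad(0\le z\le dM), \tag{9}
$$

$$
\Pr(\mathcal G,\,\bar Y_2\le z)\le C\mathcal E_d\,e^{2uz/\kappa'}\qquad(z\ge0), \tag{10}
$$

$$
\Pr(\mathcal G,\,\bar Y_2\le dMg_0+C)\ge e^{-d(1-\psi(g_0))-o(d)}. \tag{11}
$$

*Proof.* For $L=1$, the left side of (8) is at most $M^k\tilde{\mathbb E}[e^{uS_2};S_2\le z\mid D=k]$, and (F2) gives the bound. For $L\ge2$, (F2) and Lemma 2(b) with $\theta=-2u$ bound it by

$$
Ck^{-1/2}M^k\sum_{n\in\mathbb Z}e^{un}\min\big(1,e^{2u(z-n)}\big).
$$

The sum is $O(e^{uz})$, which proves (8).

Now take $z=kg$ in (8) and sum over the Poisson law of $D$. A Poisson variable $Z$ with mean $x$ satisfies $\mathbb E[Z^{-1/2};Z\ge1]\le(\mathbb E\frac2{Z+1})^{1/2}\le\sqrt{2/x}$. Hence, for $g\ge-1$,

$$
\Pr(\mathcal G,\bar Y_2\le dMg)\le C\mathcal E_d\exp\big(dM(e^{ug}-1)\big). \tag{12}
$$

On $[-1,0]$ we have $e^{ug}-1\le(1-e^{-u})g$, so (9) follows.

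The minimizer $\theta_g$ in the definition of $\psi(g)$ lies in $[0,u]$ and tends to $u$ as $g\downarrow0$. Since $\psi(g)\ge Me^{\theta_gg}$, we obtain

$$
\alpha_c\ge uM. \tag{13}
$$

To prove (10), put $\alpha'=2uM/\kappa'>\alpha_c$ and $z=dMg$, so that $2uz/\kappa'=d\alpha'g$. By (13), there is $g_1>0$ such that $M(e^{ug}-1)\le\alpha'g$ on $[0,g_1]$. In that range, (12) gives (10).

For $g>g_1$, Chernoff's bound at $\theta_g$ and Lemma 2(b) give $\Pr(\mathcal G,Y_2\le kg\mid D=k)\le C\psi(g)^k$. Summing over $k$ yields

$$
Ce^{-d(1-\psi(g))}\le Ce^{-d(1-M)}e^{d\alpha_cg}\le C'\mathcal E_d\,e^{d\alpha'g}.
$$

For (11), take $k=\lceil d\psi(g_0)\rceil\ge dM$. By (F3), $\Pr(S_2\le kg_0\mid D=k)=\psi(g_0)^ke^{o(d)}$. Given $D=k$, this event is independent of $\mathcal G$, whose probability tends to one. On $\mathcal G$ we have $\Pr(R_2\le C\mid\mathcal F)\ge1/2$ for large $C$. Finally, Stirling's formula gives $\Pr(D=k)\psi(g_0)^k=e^{-d(1-\psi(g_0))-o(d)}$. ∎

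### A.4 Proof of Lemma 1

**Step 1: the law of $Y_2$.** We claim that, for some $C_0>0$ and every bounded interval $I$,

$$
\mathcal E_d^{-1}\Pr(\mathcal G,Y_2\in I)=\sqrt d\,\tilde{\mathbb E}\big[e^{uS_2};\mathcal G,Y_2\in I\big]\to C_0\int_Ie^{uz}\vartheta(z)\,dz. \tag{14}
$$

For $L=1$, we have $|D-dM|\le d^{2/3}$ outside an event of $\tilde{\mathbb P}$-probability $o(d^{-1/2})$. Condition on $D$ and apply (F2).

For $L\ge2$, the middle expression equals

$$
\sum_ne^{\beta n}\,\sqrt d\,\tilde{\mathbb P}(S_2=n)\,\tilde{\mathbb P}(\mathcal G,\,n+R_2\in I\mid S_2=n).
$$

By Lemma 2(b), the last factor is at most $Ce^{-n^2/C}$. By (7), Lemma 2(c) and dominated convergence, the sum tends to $C_1\int_I\sum_ne^{\beta n}\varphi_\tau(z-n-m)\,dz$. Completing the square shows that the integrand is $e^{\beta^2\tau^2/2-\beta m}e^{\beta z}\vartheta(z)$. This proves (14).

**Step 2: the degree and the other classes.** For $c\ge3$, a summand of $S_c-S_2$ has positive mean under $\tilde{\mathbb P}$. Its label part has mean proportional to $\bar h(e^u-1)$. Its noise part, present only if $L=1$, has mean $u\nu/2$. Since $S_2$ is centred, there is $c_0>0$ such that the event

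$$
\mathcal T=\big\{|D-dM|\le d^{2/3},\ \ S_c\ge c_0d\text{ for all }c\ge3\big\}
$$

satisfies $\tilde{\mathbb P}(\mathcal T^c)=o(d^{-1/2})$. For fixed $A$, Lemma 2(b) then gives

$$
\Pr(\mathcal G,\mathcal T^c,Y_2\le A)\le e^{uA}\,\mathbb E\big[e^{-uS_2-uR_2};\mathcal G,\mathcal T^c\big]\le Ce^{-d(1-M)}\tilde{\mathbb P}(\mathcal T^c)=o(\mathcal E_d).
$$

On $\mathcal G$ we have $|Y_2|\le3|\bar Y_2|/M$, and on $\mathcal T$ we have $\bar Y_2=(1+o(1))Y_2$. So the limit in (14) also holds for $\bar Y_2$.

On $\mathcal G\cap\mathcal T$, the inequality $W_c\le A'$ for some $c\ge3$ forces $R_c\le C-c_0d$. By Lemma 2(b), this has probability $O(e^{-d^2/C})$. Since $\Pr(\mathcal G^c)=o(\mathcal E_d)$, we conclude that for all fixed $A,A'$,

$$
\Pr\big(|W_2|\le A,\ W_c\le A'\text{ for some }c\ge3\big)=o(\mathcal E_d). \tag{15}
$$

**Step 3: conclusion.** By (15) and symmetry, $\Pr(W\in I)=(K-1)\Pr(W_2\in I)+o(\mathcal E_d)$. By (9), $\limsup_d\Pr(W<-A)/\mathcal E_d\to0$ as $A\to\infty$. Hence

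$$
\mathrm{err}/\mathcal E_d\to(K-1)C_0\int_{-\infty}^0e^{uz}\vartheta(z)\,dz .
$$

The change of variables (6) completes the proof. ∎

### A.5 Proof of Theorem 1

By (15), on $\{|W|\le A\}$ all margins except the smallest exceed any fixed $A'$, outside an event of probability $o(\mathrm{err})$. In this window the loss is $\ell(W)$ and $\Lambda=|W|$, up to errors that vanish as $A'\to\infty$.

**(i)** Take $\eta<t$. For large $A$, the event $W>A$ forces $\Lambda\ge A-\log K>t+\eta$. The event $W<-A$ is negligible as $A\to\infty$, by (9). Lemma 1 therefore shows that the conditional odds of being correct tend to

$$
\Theta_\kappa([t-\eta,t+\eta])\,/\,\Theta_\kappa([-t-\eta,-t+\eta]).
$$

As $\eta\downarrow0$, this ratio tends to $e^{\kappa t+\omega(t)}$.

**(ii)** Suppose $\kappa<\kappa'<\kappa_c$. By (13), $\kappa<2$. Both the loss and $|\mathbf 1_{\rm correct}-\mathrm{conf}|$ are at most $C\ell(W)$. We show that the region $|W|>A$ is negligible.

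The events $\mathcal G^c$ and $\{\bar Y_c\le-dM\}$ have probability exponentially smaller than $\mathcal E_d$, by Lemma 2(a) and (9). Every $L^q$ norm of the loss is $O(d)$. Hölder's inequality with large $q$ shows that these events contribute $o(\mathcal E_d)$.

Split the rest of the region into unit intervals. By (9) and (10), its contribution is at most

$$
C\mathcal E_d\sum_{n\ge\lfloor A\rfloor}\Big((n+2)e^{-n/C}+e^{-n(1-\kappa_d/\kappa')}\Big).
$$

The sum tends to zero as $A\to\infty$, uniformly for large $d$. Lemma 1 now gives

$$
\frac{\mathrm{NLL}}{\mathrm{err}}\to\int\ell\,d\Theta_\kappa,\qquad \frac{\mathrm{ECE}}{\mathrm{err}}\to\sum_B\Big|\int_{\sigma(|w|)\in B}\operatorname{sgn}(w)\,\sigma(-w)\,\Theta_\kappa(dw)\Big|. \tag{16}
$$

The density of $\Theta_\kappa$ is within a factor $e^{\pm\varepsilon}$ of $\frac\kappa2e^{\kappa w/2}$. Integration by parts gives

$$
\frac\kappa2\int\ell(w)e^{\kappa w/2}dw=\int\sigma(-w)e^{\kappa w/2}dw=\frac\pi{\sin(\pi\kappa/2)}. \tag{17}
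$$

This proves the statement about NLL.

For ECE, replace the density by $\frac\kappa2e^{\kappa w/2}$. By (17), this changes the limit by at most the stated error. Pairing $w=t$ with $w=-t$ gives the integrand

$$
\frac\kappa2\big(e^{\kappa t/2}\sigma(-t)-e^{-\kappa t/2}\sigma(t)\big),\qquad t>0 .
$$

It has the sign of $\kappa-1$ throughout, and its integral is $\Gamma(\kappa)-1$.

Now suppose $\kappa>\kappa_c$. Choose $g_0$ with $\psi(g_0)-M>2uMg_0/\kappa$, and put $w=2u(dMg_0+C)/\kappa_d$. By (11), the quantity $\sigma(-w)\Pr(W_2\le w)$ is exponentially larger than err. It is a lower bound for NLL. Moreover,

$$
\mathrm{ECE}\ge\mathbb E(1-\mathrm{conf})-\mathrm{err}\ge\sigma(-w)\Pr(W_2\le w)-2\,\mathrm{err}.
$$

**(iii)** Let $F_d(x)$ be $\mathrm{NLL}/\mathrm{err}$ at scale $xds_L$. It is strictly convex in $x$, because err does not depend on the scale. By (ii), $F_d(x)\to\infty$ for $0<x<1/\kappa_c$. For $x>1/\kappa_c$,

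$$
F_d(x)\to F(x)=\frac{\int\ell(2uxz)e^{uz}\vartheta(z)\,dz}{\int_{-\infty}^0e^{uz}\vartheta(z)\,dz}.
$$

The function $F$ is finite and strictly convex on $(1/2,\infty)$, and it diverges at both ends. Denote its minimizer by $1/\kappa^\circ$, and put $x^\star=1/\kappa^\star$.

For small $\eta>0$, choose $x_1>x^\star$ close enough to $x^\star$ that $F(x_1)<\lim_dF_d(x^\star\pm\eta)$. By convexity, the minimizer of $F_d$ eventually lies within $\eta$ of $x^\star$. Hence $T^\star\to\kappa^\star/\kappa$.

It remains to bound $\kappa^\circ$. Put $\zeta=(\kappa^\circ-1)/2$ and $q(t)=t/(2\cosh(t/2))$. After the substitution $t=2uz/\kappa^\circ$, the equation $F'(1/\kappa^\circ)=0$ reads

$$
\int_0^\infty q(t)e^{\zeta t}\vartheta(\kappa^\circ t/2u)\,dt=\int_0^\infty q(t)e^{-\zeta t}\vartheta(-\kappa^\circ t/2u)\,dt .
$$

Let $Z$ have density proportional to $q$ on $(0,\infty)$. The equation implies $\mathbb Ee^{|\zeta|Z}\le e^\varepsilon\,\mathbb Ee^{-|\zeta|Z}\le e^\varepsilon$.

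We have $q(t)=te^{-t/2}\sigma(t)$, which is a Gamma density of mean 4 reweighted by an increasing function. So $\mathbb EZ\ge4$. Jensen's inequality gives $4|\zeta|\le\varepsilon$, as required.

**(iv)** Taking $\theta=0$ and $\theta=u$ shows that $\psi(g)\le\min(1,Me^{ug})$. The ratio $(\min(1,Me^{ug})-M)/g$ is largest at $g=\log(1/M)/u$. Hence $\alpha_c\le u(1-M)/\log(1/M)$, which is the lower bound on $\kappa_c$.

Jensen's inequality gives $\psi(\lambda)=1$, so $\alpha_c\ge(1-M)/\lambda$. Together with (13), this is the upper bound.

The lower bound increases with $M$, and at $M=2/7$ it equals $\frac45\log\frac72>1$. Finally, $M\ge2\sqrt{h\bar h}+(K-2)\bar h\ge1-h$, which gives the two stated ranges of $h$. ∎

### A.6 Proofs of Corollaries 1 and 2

**Corollary 1.** Equation (3) is the definition of $\kappa$ on the target. The version for an NLL-fitted scale follows from Theorem 1(iii) applied to the source.

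For $L\ge2$ we have $M=\bar h(2e^\beta+K-2)$ and $\lambda=\bar h(e^{2\beta}-1)$, which gives (4). Both $\beta$ and $\lambda$ increase with $h$. Both $\beta/\sinh\beta$ and $2\beta/(e^{2\beta}-1)$ are strictly decreasing in $\beta$. ∎

**Corollary 2.** At scale $2uxD$, the margins are $W_c=2uxS_c$.

(a) Condition on $D=k$ and replace $\mathcal E_d$ by $k^{-1/2}M^k$. For $L=1$, the proof of (8) does not use $\mathcal G$. Steps 1 and 2 of A.4 apply to the $k$ tilted summands, and (8) controls both tails whenever $x>1/2$.

The proof of (16) therefore gives $\mathrm{NLL}/\mathrm{err}\to\pi/\sin(\pi/2x)$ for $x>1/2$ as $k\to\infty$. By convexity, the minimizing $x$ tends to 1.

Any global scale thus differs from $a_k^\star$ for some large $k$. That degree has positive probability, and changing the scale there strictly lowers the NLL.

(b) Summing (8) over $k$ gives $\Pr(\mathcal G,Y_2\le z)\le C\mathcal E_de^{uz}$ for all $z$. With this bound, (14) and Step 2 of A.4, the proof of (16) applies to the margins $2uS_c$ with $\kappa=1$. This gives the first claim.

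For the global temperature, let $x_d$ minimize $F_d$, so that $x_d\to x^\star=\max(1,1/\kappa_c)$. For $x^\star<x_1<x_2$ and large $d$, convexity gives

$$
F_d(x_1)-(x_1-x_d)\frac{F_d(x_2)-F_d(x_1)}{x_2-x_1}\le F_d(x_d)\le F_d(x_1).
$$

Let $d\to\infty$ and then $x_1\downarrow x^\star$. We get $F_d(x_d)\to\pi/\sin(\pi/2x^\star)$.

Finally, take $K=2$ and $\rho\to\infty$, so that $u\to\beta$ and $M\to1/\cosh\beta$. Theorem 1(iv) gives $\limsup\kappa_c\le2\beta/(\cosh\beta-1)$. This tends to zero as $h\to1$. ∎

### A.7 Proof of Theorem 2

Code the classes as $\pm1$. Given $y_i=y$ and $D_i=k$, the neighbours' labels $\epsilon\in\{\pm1\}^k$ have probability $e^{y\beta n}/(2\cosh\beta)^k$, where $n=\sum_j\epsilon_j$. Given these labels, the mean score $g$ is $\mathcal N(n/k,1/(\rho k))$.

Put $J=\rho/k$ and

$$
G(b)=\log\sum_{\epsilon\in\{\pm1\}^k}e^{bn-Jn^2/2}.
$$

The density of $g$ given $y$ is proportional to $e^{-\rho kg^2/2}e^{G(\rho g+y\beta)}$, with a constant that does not depend on $y$. Since $G$ is even, the log-odds of being correct at $|g|=t/a$ are, for $g>0$,

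$$
G(\rho g+\beta)-G(\rho g-\beta)=G(\beta+\rho g)-G(\beta-\rho g). \tag{18}
$$

We claim that for all $b$,

$$
|G'(b)-kH(b)|\le\frac\rho{1+\rho}. \tag{19}
$$

Let $\langle\cdot\rangle$ denote the average with weights $e^{bn-Jn^2/2}$. Put $x=\langle\epsilon_1\rangle$, so that $G'(b)=\langle n\rangle=kx$. Let $G_-$ be defined like $G$, with $k-1$ signs and the same $J$.

Summing over the other signs and applying the mean value theorem gives

$$
\operatorname{artanh}x=b-\tfrac12\big(G_-(b+J)-G_-(b-J)\big)=b-JG_-'(b')
$$

for some $b'\in[b-J,b+J]$.

By exchangeability, $\operatorname{Cov}(n,\epsilon_1)=\operatorname{Var}(n)/k\ge0$. So $\langle n\mid\epsilon_1=-1\rangle\le kx\le\langle n\mid\epsilon_1=1\rangle$, that is,

$$
-1+G_-'(b+J)\le kx\le1+G_-'(b-J).
$$

Since $G_-'$ is nondecreasing, $|G_-'(b')-kx|\le1$. Hence $|\operatorname{artanh}x+\rho x-b|\le J$. As $0<H'\le1/(1+\rho)$, this proves (19).

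Integrate (19) over each of the two intervals in (18). Their lengths are $2\beta$ and $2\rho g$. Because $H$ is odd, its integral over either one is $\Phi(g)$. This proves the first inequality of the theorem.

For the second, put $w=1/(1-H^2)$. Then $H'=1/(\rho+w)$ and

$$
|H''|=\frac{2|H|w^2}{(\rho+w)^3}\le\frac8{27\rho}.
$$

Since $u=\rho H(\beta)$,

$$
|\Phi(g)-2ug|\le\int_0^{\rho g}\big|H(\beta+x)+H(\beta-x)-2H(\beta)\big|\,dx\le\frac{8\rho^2g^3}{81}\le\frac{\rho^2g^3}{10}.\qquad∎
$$

### A.8 Proof of Proposition 1

Outside an event of superpolynomially small probability, every vertex at depth less than $L$ has within $d^{2/3}$ of $d$ children. Condition on such a shape.

Each walk of length $L$ from $o$ has probability $(1+o(1))d^{-L}$. A walk to a given vertex at depth $l$ has one of $N_{L,l}$ depth profiles. For each profile, $(L-l)/2$ downward steps are later undone, and each of them has $(1+o(1))d$ choices. All other steps are forced. Hence, uniformly in the vertex $z$,

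$$
d^{L/2}P^L(o,z)=(1+o(1))\,N_{L,|z|}\,d^{-|z|/2}.
$$

Expand each $\Pi e_{y_z}$ along its path from the root, using the martingale differences $\Pi e_{y_w}-\lambda\Pi e_{y_{\mathrm{parent}(w)}}$. These are bounded, and their conditional covariance is $\Pi/K+o(1)$. In $d^{L/2}(P^LX)_o$:

- the coefficient of $\Pi e_{y_o}$ tends to $Q_0$;
- the coefficient of a difference at depth $i\ge1$ is $(1+o(1))d^{-i/2}Q_i$;
- the feature noise is an independent Gaussian with covariance tending to $\frac\nu2\sum_lN_{L,l}^2\,\Pi$.

By the martingale central limit theorem, $d^{L/2}(P^LX)_o$ converges to $\mathcal N(Q_0\Pi e_{y_o},v\Pi)$. As a function of the label $c$, the limiting density at $x$ is proportional to $e^{Q_0x_c/v}$. This gives the stated posterior.

Second moments are bounded on the shapes considered, and the remaining shapes are negligible by Hölder's inequality. So the NLL converges pointwise as a function of $1/T$. The limit is strictly convex and is minimized at $1/T=\kappa$, where the model equals the posterior. By convexity, the minimizers converge. ∎

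### A.9 Proof of Proposition 2

Consider $\sum_{i<j}\mathbf 1_{ij\in E}Z_{ij}$ with $Z_{ij}=1$ or $Z_{ij}=\langle X_i,X_j\rangle$. The two means are $Nd/2$ and

$$
\frac{Nd}2\Big(h-\frac1K\Big)=\frac{Nd}2\cdot\frac{K-1}K\lambda .
$$

Terms indexed by disjoint pairs are independent. Each term has second moment $O(d/N)$. Two terms that share one node have covariance $O(d^2/N^2)$. So both sums have variance $O(Nd+Nd^2)$.

By Chebyshev's inequality, $\hat d/d-1$ and $\hat\lambda-\lambda$ are $O_P(N^{-1/2})$, uniformly in $d\ge1$.

The variables $\|X_i\|^2$ are i.i.d. with finite variance and mean $(K-1)(1/K+\nu/2)$. Hence $\hat\nu-\nu=O_P(N^{-1/2})$.

Finally, $M''(u)>0$, so the implicit function theorem shows that $s_L$ is a smooth positive function of $(\lambda,\nu)$. The claim follows. ∎

## References

[1] C. Guo, G. Pleiss, Y. Sun, K. Q. Weinberger. On calibration of modern neural networks. ICML, 2017.

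[2] A. Bahi. When does distribution shift break graph neural networks calibration? arXiv:2607.10804, 2026.

[3] X. Wang, H. Liu, C. Shi, C. Yang. Be confident! Towards trustworthy graph neural networks via confidence calibration. NeurIPS, 2021.

[4] H. H.-H. Hsu, Y. Shen, C. Tomani, D. Cremers. What makes graph neural networks miscalibrated? NeurIPS, 2022.

[5] C. Huang. Interpretable structural temperature scaling for calibrating graph neural networks and point-cloud segmentation. arXiv:2611.00175, 2026.

[6] I. Tae, Y. Hwang, Y. Lee. HoTS: Homophily-aware temperature scaling for graph neural network calibration. arXiv:2609.32426, 2026.

[7] Y. Deshpande, S. Sen, A. Montanari, E. Mossel. Contextual stochastic block models. NeurIPS, 2018.

[8] O. Duranthon, L. Zdeborová. Statistical physics analysis of graph neural networks: Approaching optimality in the contextual stochastic block model. arXiv:2503.01361, 2025.

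[9] L. Vinas, A. A. Amini. Sharp bounds for Poly-GNNs and the effect of graph noise. arXiv:2407.19567, 2024; and A CLT for polynomial GNNs on community-based graphs. NeurIPS, 2025.

[10] A. Baranwal, K. Fountoulakis, A. Jagannath. Optimality of message-passing architectures for sparse graphs. arXiv:2305.10391, 2023.

[11] A. R. Baranwal. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.

[12] R. R. Bahadur, R. Ranga Rao. On deviations of the sample mean. Ann. Math. Statist. 31, 1960.

[13] E. Abbe, C. Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. FOCS, 2015.

[14] A. Alvarado, F. Brännström, E. Agrell, T. Koch. High-SNR asymptotics of mutual information for discrete constellations with applications to BICM. IEEE Trans. Inf. Theory 60, 2014.

[15] B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. Random Structures & Algorithms 31, 2007.

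[16] V. V. Petrov. *Sums of Independent Random Variables.* Springer, 1975.

[17] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
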